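# A Sharp Budget Threshold for Maximizing Anticoordination in Dense Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in an anti-coordination network game learn by iteratively eliminating dominated strategies, and a planner may hold some of them at the costly action. The maximum anti-coordination (MAC) problem asks which agents to hold in order to deactivate as many edges as possible. We determine the budget needed to deactivate almost all edges of every dense network, bipartite or not. We assume that the payoff constants are drawn independently from a continuous law with a positive finite density at zero, and that the planner observes them. The answer is a fraction $\alpha$ of the population, given by an explicit expectation over a Poisson process. Numerically, $\alpha\approx0.39$ for uniform constants. On every graph with $n$ agents, a polynomial-time algorithm controls at most $(\alpha+\varepsilon)n$ agents and leaves $O_\varepsilon(n)$ edges active, both in expectation. Unions of large cliques show that $\alpha$ cannot be lowered. The same number is a computational threshold. On networks whose degrees are large but small relative to $n$, a budget $\rho n$ permits expected approximation ratios arbitrarily close to one if $\rho>\alpha$, and does not if $0<\rho<\alpha$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On bipartite graphs, an expected budget of $\alpha+\varepsilon$ times the matching number suffices. With a different $\alpha$ and for large minimum degree, the results also hold for the well-behaved instances of Das and Eksin.

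## I. Introduction

In many networked settings an action that is attractive in isolation becomes unattractive when neighbors take it too. Examples include skipping protective measures during an epidemic and free riding on a local public good [1]–[3]. Agents who only discard dominated strategies may never resolve such a conflict, since each of them waits to see what its neighbors do. A planner can start a cascade of decisions by fixing the actions of some agents.

Eksin and Paarporn [2] asked how few agents the planner must control, and gave policies for bipartite networks based on vertex covers. Das and Eksin [1] studied the budgeted version, MAC, with uniformly random payoff constants. They argue that MAC is submodular in expectation on dense bipartite networks when control is confined to one side, and derive a $1-1/e$ guarantee for greedy selection. A relative guarantee of this kind does not tell the planner what budget is needed. It also leaves open networks with odd cycles, where zeros and ones do not stay on separate sides.

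We find the budget for nearly complete anti-coordination in the worst case over all dense networks. The constants are independent, have a continuous law with a positive finite density at zero, and are known to the planner. We show that controlling a fraction $\alpha+\varepsilon$ of the agents, in expectation, reduces the expected number of active edges of any graph to $O_\varepsilon(n)$ (Theorem 1). Disjoint cliques need the fraction $\alpha$, so they are asymptotically the hardest networks to control (Theorem 2). When all degrees are large but small relative to $n$, MAC can be solved almost optimally for budget fractions above $\alpha$. For each positive fraction below $\alpha$ it is hard to approximate within some constant (Theorem 3). On bipartite graphs the expected budget drops to $\alpha+\varepsilon$ times the matching number (Theorem 4). For constants uniform on $[0,\gamma]$ we have $\alpha=\Theta(\sqrt\gamma)$ (Proposition 1). Theorems 1–4 also cover the well-behaved model of [1], with its own value of $\alpha$, when the minimum degree is large.

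The closest work is [1], [2]. The approach of [1] follows the submodular theory of influence maximization [4], [5]. Outside that theory, seeding problems are often very hard to approximate [6], [7], and optimal targeting in supermodular games is studied in [8]. Extremal bounds on target sets are known for one-directional threshold dynamics [9], [10], as are estimates for random graphs [11]. Those dynamics spread a single action, whereas ours spread two opposite actions that must sustain each other. Uniqueness results for strategic substitutes rest on a spectral condition on the graph [12]. Our bounds need none.

We do not use the submodularity claim of [1], or any other form of diminishing returns. The cascade we build is driven by the rare agents with very small constants. An agent with $x$ neighbors not yet at action 0 commits to action 1 with probability proportional to $1/x$, for large $x$. This reciprocal law lets us plan the cascade by matrix scaling [14], so that on any graph an agent sees its neighbors commit as it would in a clique. Agents that fall behind the plan are controlled, which keeps errors from spreading. The lower bound for cliques is a threshold-crossing argument in the spirit of Granovetter [13].

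## II. Network anti-coordination game

Let $\mathcal G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated. Agent $i$ has neighborhood $n(i)$ and degree $d_i$, and $\Delta$ is the maximum degree. As in [1], agent $i$ chooses $a_i\in[0,1]$ and receives
$$u_i=a_i\Big(1-c_i\sum_{j\in n(i)}a_j\Big),\qquad 0<c_i<1 .$$
We call $\theta_i=1/c_i>1$ the *tolerance* of $i$.

Throughout, $F$ is a fixed continuous distribution function on $[0,1]$ with
$$\lim_{x\downarrow0}F(x)/x=L\in(0,\infty).$$
The constants are independent. A parameter $\beta$ selects one of two models.

* $\beta=0$: every $c_i$ has law $F$.
* $\beta=1$: $c_i$ has law $F$ conditioned on $c_i\ge1/d_i$.

For uniform $F$, the first is the model simulated in [1] and the second is the *well-behaved* model analyzed there.

Put $T(s)=F(1/s)$, with $T(s)=1$ for $0\le s\le1$, and $T_i(s)=\mathbb P(\theta_i>s)$. Then
$$sT(s)\to L\quad(s\to\infty),\qquad T(s)-\beta T(d_i)\le T_i(s)\le T(s).\tag{1}$$
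Let $U_i$ be the distribution function of $c_i$ evaluated at $c_i$. The $U_i$ are independent and uniform on $[0,1]$. For each fixed $s$, almost surely, $\theta_i>s$ if and only if $U_i<T_i(s)$.

In statements about running time we assume that $F$ can be evaluated and sampled efficiently, and we ignore rounding of real numbers.

## III. Local learning dynamics

The agents in a control set $X$ always play 0. All others start undecided, which counts as a nonzero action. In each round, an uncontrolled agent $i$

* plays 1 if fewer than $\theta_i$ neighbors had a nonzero action in the previous round;
* plays 0 if at least $\theta_i$ neighbors played 1 in the previous round;
* is undecided otherwise.

These are the dynamics of [1]. If the sets of agents at 0 and at 1 do not shrink in one round, they do not shrink in the next. By induction, decisions are permanent, and on every graph the process reaches a fixed point within $n$ rounds. We say that an agent *ends at* its action in this fixed point.

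## IV. Maximum Anti-Coordination Problem

An edge is *inactive* if at least one endpoint ends at 0. Let $f(X)$ be the number of inactive edges and $\bar f(X)=|E|-f(X)$ the number of active ones. Given the graph, the realized constants and a budget $r$, MAC is the problem
$$\mathrm{OPT}=\max\{f(X):X\subseteq V,\ |X|\le r\}.$$
All expectations are over the constants and any coins of the algorithm. In particular, $\mathbb E\,\mathrm{OPT}$ is the value of a planner who sees the constants before choosing $X$.

## V. The budget threshold of MAC

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process $\Pi$ of rate one. Define
$$M=\sup_{k\ge0}\Big\{T(k)-\frac{L}{\beta L+\Gamma_{k+1}}\Big\},\qquad \alpha=\mathbb E M.\tag{2}$$
The terms tend to zero, so $0\le M<1$ almost surely, and the term $k=0$ shows that $\alpha>0$. Since $\Pi=k$ on $[\Gamma_k,\Gamma_{k+1})$, with $\Gamma_0=0$, we also have
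$$M=\sup_{u>0}\Big\{T(\Pi(Lu))-\frac1{\beta+u}\Big\}.\tag{3}$$

**Theorem 1.** *For every $\varepsilon>0$ there are constants $K,d_0$ and a polynomial-time algorithm with the following property. On every graph, with minimum degree at least $d_0$ if $\beta=1$, its control set $X$ satisfies*
$$\mathbb E|X|\le(\alpha+\varepsilon)n,\qquad \mathbb E\bar f(X)\le Kn,\qquad \mathbb P\big(|X|>(\alpha+\varepsilon)n\big)\le\varepsilon+K\Delta/n .$$

**Theorem 2.** *On a disjoint union of cliques of size $d$, every control set $X$, however it depends on the constants, satisfies*
$$\frac{\mathbb E|X|}{n}+\Big(\frac{\mathbb E\bar f(X)}{|E|}\Big)^{1/2}\ge\alpha-o(1)\qquad(d\to\infty).$$

Thus $\alpha$ is the least expected fraction that deactivates all but $o(|E|)$ edges along every sequence of graphs with diverging minimum degree.

For fixed budgets, call a network *$D$-dense* if all its degrees lie in $[D,n/D]$. The upper limit makes the cost concentrate. On a single clique, the required fraction remains random.

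**Theorem 3.** *Consider MAC with $r=\lfloor\rho n\rfloor$ for a fixed $\rho\in(0,1)$.*

*(a) If $\rho>\alpha$, then for every $\varepsilon>0$ there are $D$ and a polynomial-time algorithm that, on all $D$-dense networks, returns a feasible $X$ with*
$$\mathbb Ef(X)\ge(1-\varepsilon)|E|\ge(1-\varepsilon)\,\mathbb E\,\mathrm{OPT}.$$

*(b) If $\rho<\alpha$, there is $\delta>0$ such that the following holds for every $D$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns a feasible $X$ with $\mathbb Ef(X)\ge(1-\delta)\,\mathbb E\,\mathrm{OPT}$ on all $D$-dense networks.*

**Theorem 4.** *For every $\varepsilon>0$ there are constants $K,d_0$ and a polynomial-time algorithm with the following property. Let $\mathcal G$ be bipartite with sides $S_0,S_1$ and matching number $\nu$, and with minimum degree at least $d_0$ if $\beta=1$. Then*
$$\mathbb E|X|\le(\alpha+\varepsilon)\nu\qquad\text{and}\qquad \bar f(X)\le K\nu\ \text{ almost surely}.$$
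*If $\mathcal G$ is regular of degree at least $d_0$, one can take $X\subseteq S_0$ and $\bar f(X)=0$. For $\beta=1$ and $\mathcal G=K_{d,d}$, any $X\subseteq S_0$ with $\bar f(X)=0$ almost surely has $\mathbb E|X|\ge(\alpha-o(1))\nu$ as $d\to\infty$.*

We first reduce the upper bounds to a deterministic problem on the graph (Lemma 1), and then solve that problem by matrix scaling. The proofs of Theorems 3(b) and 4 are in the Appendix.

### A. Schedules

Fix $\eta\in(0,1/100)$ and $b>0$.

**Definition 1.** A *schedule* for a target set $C\subseteq V$ is a deterministic sequence $0=y^0\le y^1\le\dots\le y^m$ in $[0,b]^V$, in which step $t$ raises only the coordinate of one agent $w_t$. With
$$Y_v^t=\sum_{w\in n(v)}y_w^t,\qquad \pi_v^t=\begin{cases}1/(\eta+Y_v^t),&Y_v^t<1/\eta,\\ 0,&\text{otherwise,}\end{cases}$$
we require
$$y_w^t\sum_{v\in n(w)\cap C}\pi_v^{t-1}\le1+4\eta\qquad\text{for } w=w_t,\tag{S1}$$
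$$\big(y_w^m+\beta/d_w\big)\big(LY_w^m+|n(w)\setminus C|\big)\le\eta\qquad\text{whenever } y_w^m>0.\tag{S2}$$
An agent $v$ is *finished* if $Y_v^m\ge1/\eta$.

Agent $w$ is a *candidate at step $t$* if $Ly_w^{t-1}<U_w\le Ly_w^t$, and a *candidate* if this happens at some step. Candidates are the highly tolerant agents that are meant to play 1. The quantity $\pi_v^t$ will bound the probability that a non-candidate $v$ is not yet at 0.

**Lemma 1.** *There is $b_0=b_0(F,\eta)>0$ such that the following holds for all $b\le b_0$, provided the minimum degree is at least $1/b$ if $\beta=1$. Given a schedule and the constants, one can compute, in time polynomial in $n$ and $m$, a set $X\subseteq C$ of non-candidates such that:*

1. *under any control set that contains $X$ and no candidate, every finished non-candidate in $C$ ends at 0;*
2. *$\mathbb E|X|\le(\alpha+15\eta)|C|$;*
3. *$\mathbb P(|X|>(\alpha+16\eta)n)\le\eta+O_{F,\eta}(\Delta/n)$.*

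*Proof.* Take $b_0\le\eta$ so small that $3Lb_0\le\eta$, $2L^2b_0\le\eta^2$, $8Lb_0\le\eta^5$, and $|sT(s)/L-1|\le\eta/2$ for all $s\ge1/(4b_0)$.

Let $N_v^t$ count the neighbors of $v$ that are candidates at steps up to $t$. Let $t_v$ be the first step with $Y_v^t\ge1/\eta$, or $m$ if there is none. Then $Y_v^{t_v}\le2/\eta$. For $v\in C$ define
$$p_v=\eta+\max_{0\le t\le t_v}\Big(T(N_v^t)-\frac{1-10\eta}{\eta+\beta+Y_v^t}\Big)^+ .$$
With $\psi(x)=x/(1+\beta x)$, we have for every $t$
$$T(N_v^t)-p_v\le(1-10\eta)\,\psi(\pi_v^t).\tag{4}$$
If $Y_v^t<1/\eta$, this follows from the definition. Otherwise $v$ is finished and $t\ge t_v$, so $T(N_v^t)\le T(N_v^{t_v})\le p_v$.

*Step 1: the mean of $p_v$.* For a neighbor $w$, the events of being a candidate at the steps $t\le t_v$ are disjoint and have total probability $Ly_w^{t_v}$. Their indicators can be coupled with independent Poisson variables of the same means, with error probability at most $(Ly_w^{t_v})^2$. Different neighbors are independent. Hence there is a coupling under which
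$$N_v^t=\Pi(LY_v^t)\qquad\text{for all }t\le t_v,$$
except with probability $L^2bY_v^{t_v}\le\eta$.

If $\beta+u\le1/2$, then $(1-10\eta)/(\eta+\beta+u)\ge1$. Otherwise this ratio is at least $(1-12\eta)/(\beta+u)$. By (3), on the coupling event the maximum in $p_v$ is at most $M+12\eta$. It is always at most 1. Therefore
$$\mathbb Ep_v\le\alpha+14\eta.\tag{5}$$

*Step 2: candidates rarely fail.* Let $w$ be a candidate at step $t$, and put $\bar y=y_w^t+\beta/d_w\le2b$. By (1) and the choice of $b_0$,
$$T_w\Big(\frac{1-\eta}{\bar y}\Big)\ge\frac{1-\eta/2}{1-\eta}L\bar y-\Big(1+\frac\eta2\Big)\frac{\beta L}{d_w}>Ly_w^t\ge U_w .$$
So $\theta_w>(1-\eta)/\bar y$.

A neighbor $v$ of $w$ is a *blocker* if it is of one of two types:

* it is a candidate or lies outside $C$;
* it is a non-candidate in $C$ with $p_v<U_v<T(N_v^{t-1})$.

We say that $w$ *fails* if it has more than $(1-\eta)/\bar y$ blockers. A candidate that does not fail has fewer than $\theta_w$ blockers.

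Condition on $w$ being a candidate at step $t$. The number of blockers of the first type is a sum of independent indicators. By (S2), its mean is at most $\eta/\bar y$.

For the second type, condition further on which agents are candidates and at which steps. This determines all $p_v$ and $N_v^t$. The variables $U_v$ of the non-candidates remain independent and uniform on $(Ly_v^m,1]$, an interval of length at least $1-\eta$. Put $\sigma=\sum_{v\in n(w)\cap C}\pi_v^{t-1}$. By (4) and the concavity of $\psi$, the number of blockers of the second type is a sum of independent indicators with mean at most
$$\frac{1-10\eta}{1-\eta}\,d_w\,\psi(\sigma/d_w).$$
By (S1),
$$\bar y\,d_w\,\psi(\sigma/d_w)=\frac{y_w^t\sigma+\beta\sigma/d_w}{1+\beta\sigma/d_w}\le1+4\eta .$$
So this mean is at most $(1-5\eta)/\bar y$.

By Chebyshev's inequality, each of the two counts exceeds the bound on its mean by $\eta/\bar y$ with probability at most $\bar y/\eta^2$. Consequently
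$$\mathbb P(w\text{ fails}\mid w\text{ is a candidate at step }t)\le4b/\eta^2.\tag{6}$$

*Step 3: the control set.* Let $X=X_1\cup X_2$, where

* $X_1$ consists of the non-candidates $v\in C$ with $U_v\le p_v$;
* $X_2$ consists of the non-candidates $v\in C$ having a neighbor that is a failed candidate of a step $t\le t_v$.

Since $p_v$ is independent of $U_v$, (5) gives $\mathbb P(U_v\le p_v)\le\alpha+14\eta$. By (6),
$$\mathbb P(v\in X_2)\le LY_v^{t_v}\cdot4b/\eta^2\le\eta^2.$$
This proves claim 2.

For claim 3, let $W=\sum_{v\in C}\mathbb 1(U_v\le p_v)\ge|X_1|$. Resampling $U_w$ can change the term of $w$. It can change the term of a neighbor $v$ only if the old or new value is at most $Ly_w^{t_v}$. The expected squared change in $W$ is therefore at most $2+4L\Delta\sum_{v\in n(w)\cap C}y_w^{t_v}$. The Efron–Stein inequality gives
$$\operatorname{Var}W\le n+4L\Delta n/\eta .$$
Apply Chebyshev's inequality to $W$, and note that $\mathbb P(|X_2|>\eta n)\le\eta$.

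*Step 4: the cascade.* We prove two statements by induction on $t$.

* (A$_t$) Every candidate of a step up to $t$ that does not fail ends at 1.
* (B$_t$) Every non-candidate $v\in C$ with $U_v\le p_v$ or $U_v\ge T(N_v^t)$ ends at 0.

Both hold for $t=0$, because $T(0)=1$. Suppose they hold for $t-1$.

If $w$ is a candidate at step $t$ and does not fail, then by (B$_{t-1}$) all its neighbors other than the blockers end at 0. It is uncontrolled and has fewer than $\theta_w$ blockers, so it ends at 1. This gives (A$_t$).

Now take $v$ as in (B$_t$). We may assume that $v$ is uncontrolled, so $U_v>p_v$ and $U_v\ge T(N_v^t)$. Put $t'=\min(t,t_v)$. Then $U_v\ge T(N_v^{t'})$, since if $t>t_v$, then $v$ is finished and $p_v\ge T(N_v^{t_v})$. By (1), $\theta_v\le N_v^{t'}$. As $v\notin X_2$, none of these $N_v^{t'}$ candidates fails. By (A$_t$) they all end at 1, so $v$ ends at 0.

For finished $v$ we have $T(N_v^m)\le p_v$, so (B$_m$) yields claim 1. ∎

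### B. Proof of Theorems 1 and 3(a)

The next lemma uses the standard potential argument for coordinate-wise matrix scaling (compare [15]).

**Lemma 2.** *With $O(|E|/\eta^2)$ coordinate updates one can find $z\in(0,1]^V$ such that, with $Z_v=\sum_{w\in n(v)}z_w$,*
$$\frac1{1+\eta}\le z_v(1+Z_v)\le1+\eta\qquad\text{for all }v.\tag{7}$$

*Proof.* Start from $z=\mathbf 1$. While some $v$ violates (7), replace $z_v$ by $1/(1+Z_v)$. Consider
$$\Phi(z)=\sum_{\{v,w\}\in E}z_vz_w+\sum_v(z_v-\ln z_v)\ge0 .$$
Initially $\Phi=|E|+n$. If $u=z_v(1+Z_v)$ before an update, the update lowers $\Phi$ by $u-1-\ln u\ge\eta^2/4$. ∎

Take $C=V$ and $b=b_0$. Choose $\lambda_1<\dots<\lambda_h=b$ with consecutive ratios $1+\eta$, with $\lambda_1\le\eta/n$ and $h=O(1+\eta^{-1}\log n)$. In phase $j$, raise each $y_w$ in turn to $\lambda_jz_w$. We check that this is a schedule.

In phase 1, (S1) holds because $\pi_v\le1/\eta$. In phase $j\ge2$ we have $Y_v\ge\lambda_{j-1}Z_v$ and $\eta\ge\lambda_{j-1}$, so
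$$\pi_v\le\frac1{\lambda_{j-1}(1+Z_v)}\le\frac{(1+\eta)z_v}{\lambda_{j-1}} .$$
The left side of (S1) is then at most $(1+\eta)^2z_wZ_w\le(1+\eta)^3\le1+4\eta$. The left side of (S2) equals
$$(bz_w+\beta/d_w)LbZ_w\le Lb(2b+1)\le\eta.$$

Let $X$ be the set given by Lemma 1. An agent that does not end at 0 is a candidate or is unfinished. Agent $v$ is a candidate with probability $Lbz_v$. If $v$ is unfinished, then $bZ_v<1/\eta$, and (7) gives $z_v\ge b\eta/4$.

So the events "$v$ is a candidate or is unfinished" are independent and have probabilities at most $K_0z_v$, where $K_0=\max\{Lb,\,4/(b\eta)\}$. Hence
$$\mathbb E\bar f(X)\le K_0^2\sum_{\{v,w\}\in E}z_vz_w\le K_0^2\,n .$$
Taking $\eta\le\varepsilon/16$ and $d_0=1/b$ proves Theorem 1.

For Theorem 3(a), apply Theorem 1 with $\varepsilon'=\min\{\varepsilon/2,(\rho-\alpha)/2\}$, and return $\emptyset$ if the set exceeds the budget. On a $D$-dense network with $D\ge d_0$, the expected fraction of active edges is at most $2K/D+\varepsilon'+K/D$. This is below $\varepsilon$ for large $D$. ∎

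### C. Proof of Theorem 2

Let $Q$ be a clique of size $d$ in any graph, with tolerances $\theta_{(1)}\ge\dots\ge\theta_{(d)}$. Put
$$\Lambda_Q=\max_{0\le j<d}\big(|\{i\in Q:\theta_i>j\}|-\theta_{(j+1)}\big)^+ .$$

**Lemma 3.** *Let $s_Q$ be the number of agents of $Q$ that do not end at 0. Let $h_Q$ be the number that are controlled or have a neighbor outside $Q$ ending at 1. Then*
$$h_Q+s_Q+1\ge\Lambda_Q.$$
*If all agents of $Q$ have the same degree $d+O(1)$, then $\mathbb E\Lambda_Q\ge(\alpha-o(1))d$ as $d\to\infty$.*

*Proof.* Fix $j$. Let $A$ be the set of agents of $Q$ with $\theta_i>j$ that are not counted by $h_Q$. No agent of $A$ can move to 0 while at most $j$ agents of $Q$ play 1.

If this remains the case forever, then $s_Q\ge|A|$. Otherwise, consider the first round in which more than $j$ agents of $Q$ play 1. Each of them had at least $|A|-1$ nonzero neighbors in the previous round, so $\theta_{(j+1)}>|A|-1$. In both cases $|A|\le s_Q+\theta_{(j+1)}+1$, which gives the first claim.

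The expected number of $i\in Q$ with $dc_i\le x$ tends to $L(x-\beta)^+$. So the independent points $dc_i$ converge to a Poisson process of rate $L$ on $[\beta,\infty)$. Jointly for finitely many $j$, we obtain
$$\frac{\theta_{(j+1)}}d\Rightarrow\frac L{\beta L+\Gamma_{j+1}},\qquad \frac{|\{i\in Q:\theta_i>j\}|}d\to T(j).$$
Restrict the maximum to $j\le j_0$, apply bounded convergence, and then let $j_0\to\infty$. ∎

In a disjoint union of cliques, $h_Q=|X\cap Q|$ and $\bar f(X)=\sum_Q\binom{s_Q}2$. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_Q(s_Q-1)^+\le\big(\bar f(X)/|E|\big)^{1/2}.$$
Summing Lemma 3 over the cliques and taking expectations proves Theorem 2. ∎

## VI. Size of the threshold

For constants uniform on $[0,1]$, formula (2) reads
$$\alpha=\mathbb E\sup_{k\ge1}\Big\{\frac1k-\frac1{\beta+\Gamma_{k+1}}\Big\}.$$
Numerical integration gives about $0.39$ for $\beta=0$ and about $0.60$ for $\beta=1$. No proof uses these values. Their difference shows that conditioning on well-behavedness matters even in the dense limit.

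When pairwise interactions are weak, the threshold is small.

**Proposition 1.** *Let $\beta=0$. If $F(x)\le Lx$ for all $x$, as holds for every nonincreasing density, then $\alpha=O(L^{-1/2})$ with an absolute constant. For constants uniform on $[0,\gamma]$ with $\gamma\le1$, we have $\alpha=\Theta(\sqrt\gamma)$.*

The proof is in the Appendix.

**Remark 1.** Observing the constants is essential. Suppose that $X$ is chosen independently of them on a union of large cliques. If $u$ agents of a clique are uncontrolled, then with probability at least $(1-T(u-1))^u\to e^{-L}$ none of them ever decides. By convexity, a budget $\rho n$ gives
$$\mathbb E\bar f(X)\ge\big(e^{-L}(1-\rho)^2-o(1)\big)|E|.$$
So the threshold for a planner who only maximizes $\mathbb Ef$ over fixed sets is 1.

## VII. Conclusion

For independent, observed constants with a positive finite density at zero, one explicit number $\alpha$ governs MAC on dense networks. It is the worst-case expected budget fraction for nearly complete anti-coordination. It also separates the budget fractions that admit near-optimal polynomial-time algorithms on $D$-dense networks from those that do not, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not settled the case $\rho=\alpha$ or the best approximation ratio below $\alpha$. For bipartite graphs we proved sharpness only for one-sided control in the well-behaved model.

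## VIII. Appendix

### A. Proof of Theorem 3(b)

By [16], for some constant gap it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies that fraction of the clauses, even if each variable occurs exactly five times. For a variable $x$ with $j$ positive occurrences, add $5-j$ copies of $x\vee x\vee\bar x$ and $j$ copies of $x\vee\bar x\vee\bar x$. Every literal now occurs exactly ten times, and a constant gap $g>0$ remains.

*The network.* Fix positive integers $k,P$ with
$$T(k)\le g\alpha/8,\qquad \alpha P\ge\rho(1+3k+P).$$
The second choice is possible because $\rho<\alpha$. Let $d>D$ be large, let $q\ge d^3$ be a large multiple of $d$, and put $\ell=10kq$. These numbers do not depend on the formula.

By [17], there is a $d$-regular graph on $\ell$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt d$. Its bipartite double cover $H$ has an automorphism exchanging the sides. By the expander mixing lemma [18], subsets $A,A'$ of opposite sides satisfy
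$$e(A,A')\ge d|A||A'|/\ell-3\sqrt d\,\ell.\tag{8}$$

The network has four parts.

1. Each variable $x$ has a copy of $H$, with sides labeled $x$ and $\bar x$. Each side is split into ten blocks of size $kq$, one per occurrence of its literal.
2. Each clause has $q$ agents, arranged in disjoint $d$-cliques. Each of these agents is joined to $k$ agents in each of the clause's three blocks, so that every block agent gets exactly one clause neighbor. If $S$ is the total number of clause agents, there are $3kS$ variable agents.
3. A further $PS$ agents form isolated $d$-cliques.
4. Isolated $(D+1)$-cliques serve as filler.

Let $B$ be a side of a copy of $H$, and let $B'$ be the opposite side. The *closure* of $Z\subseteq B$ is obtained by starting with $O=\emptyset$ and repeating these operations:

* add $w\in B'$ to $O$ if $1+|(n(w)\cap B)\setminus Z|<\theta_w$;
* add $v\in B$ to $Z$ if $|n(v)\cap O|\ge\theta_v$.

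Let $J(B)$ be the least size of a set whose closure is $B$. All variable agents have degree $d+1$, so $J(B)$ has the same law for every side. Write its mean as $\kappa\ell$.

Changing one constant changes $J(B)$ by at most $d$, since we can add that agent, or its neighbors in $B$, to the starting set. By the Efron–Stein inequality,
$$\mathbb E|J(B)-\kappa\ell|\le d\sqrt\ell=o(\ell).\tag{9}$$

Put
$$r_0=\tfrac32k\kappa S+\alpha PS+\tfrac12g\alpha S .$$
The choice of $P$ lets us add filler so that the budget $\lfloor\rho n\rfloor$ is $r_0+o(S)$. For this, the reduction needs only fixed rational approximations of $\kappa$ and $\alpha$. We have $n=O(S)$ and $|E|=O(dS)$, and also $|E|\ge(d-1)S/2$. The network is $D$-dense for large formulas.

Here and below, $O(\cdot)$ hides constants independent of $d$, $D$ and $\delta$, while $o(\cdot)$ refers to $d\to\infty$ with $D$ and $\delta$ fixed. We apply the law of large numbers to sums over variables, clauses or cliques. These sums do not depend on the control set, and their estimates hold with probability tending to one as the formula grows.

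*Satisfiable formulas.* Fix a satisfying assignment. On each false side $B$, control a set of size $J(B)$ whose closure is $B$. Each agent of $B'$ has just one neighbor outside $B$, so induction along the closure shows that all of $B$ ends at 0. Each agent of $B'$ then has at most one nonzero neighbor and ends at 1.

Every clause agent therefore has at least $k$ neighbors at 1. Control the clause agents with $\theta_i>k$, and the others end at 0. On each isolated $d$-clique, apply Theorem 1 with $\varepsilon=g\alpha/(8P)$. The total cost is at most
$$\tfrac32k\kappa S+\alpha PS+\tfrac14g\alpha S+o(S),$$
which is within the budget. At most $O(S)+Dn=o(|E|)$ edges stay active. Thus $\mathbb E\,\mathrm{OPT}\ge(1-\delta/4)|E|$ for large $d$ and large formulas.

*Unsatisfiable formulas.* Put $\xi=\sqrt\delta$, and suppose that $\bar f(X)\le2\delta|E|$. We show that $X$ exceeds the budget. Write $\mathcal E$ for any quantity bounded by $O(\xi S)+o(S)$.

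For each variable $x$, let $B_x$ be a side with the fewest agents that do not end at 0, and let $a_x\ell$ be their number. Declare the literal of $B_x$ false. By (8), this copy of $H$ has at least $d\ell(a_x^2-3/\sqrt d)$ active edges. A $d$-clique $Q$ has $\binom{s_Q}2$ active edges. The Cauchy–Schwarz inequality gives
$$\sum_xa_x\ell\le\mathcal E,\qquad \sum_Qs_Q\le\mathcal E.\tag{10}$$

If $j$ agents of a clique play 1, each has tolerance above $j-1$. Hence $j\le1+\sqrt d+|\{i\in Q:\theta_i>\sqrt d\}|$, and only $o(S)$ clause agents end at 1. Let $h_x$ count the agents of $B_x$ whose clause neighbor ends at 1. Then $\sum_xh_x=o(S)$.

We now bound $|X\cap B_x|$ from below. List the controlled agents first, and then all decisions by round, breaking ties arbitrarily. Stop as soon as at most $(a_x+\xi)\ell$ agents of $B_x$ have not been listed at 0. Let $O_x$ be the set of agents on the opposite side $B_x'$ that have been listed at 1.

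Suppose $O_x$ is nonempty. Just before the last entry, the set $R\subseteq B_x$ of agents not yet at 0 has size above $\xi\ell$. Every $w\in O_x$ has $|n(w)\cap R|<\theta_w$. By (8), at most $6\ell/(\xi\sqrt d)$ agents of $B_x'$ have at most $\xi d/2$ neighbors in $R$. So in all cases
$$|O_x|\le\frac{6\ell}{\xi\sqrt d}+|\{w\in B_x':\theta_w>\xi d/2\}|,$$
and $\sum_x|O_x|=o(S)$.

Form a starting set in $B_x$ from:

* $X\cap B_x$ and the $h_x$ agents counted above;
* the agents not listed at 0 when we stop;
* for each $w\in O_x$, one neighbor in $B_x$ that was nonzero in the round before $w$ decided, if there is one.

Its closure is $B_x$, because the listed decisions can be replayed in order. Indeed, if $w\in O_x$ decided with $j<\theta_w$ nonzero neighbors in $B_x$, it now needs only $\max(j,1)<\theta_w$, which holds. An agent of $B_x$ outside the starting set moved to 0 because of neighbors in $O_x$ alone. Therefore
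$$J(B_x)\le|X\cap B_x|+h_x+(a_x+\xi)\ell+|O_x| .$$
Apply (9) to both sides of every copy of $H$ and sum over $x$. It follows that $X$ contains at least $\tfrac32k\kappa S-\mathcal E$ variable agents.

Our assignment falsifies at least a fraction $g$ of the clauses. The agents of those clauses have all their outside neighbors in the sets $B_x$. By (10), at most $\mathcal E$ of them have an outside neighbor at 1.

Each clause has $q/d\ge d^2$ independent cliques, and $0\le\Lambda_Q\le d$. Lemma 3 and Chebyshev's inequality give $\mathbb E(\alpha q-\sum_Q\Lambda_Q)^+=o(q)$, where the sum is over the cliques of one clause. These shortfalls total $o(S)$ over all clauses, whichever ones are falsified. By Lemma 3 and (10), $X$ contains at least $g\alpha S-\mathcal E$ clause agents. Likewise, it contains at least $\alpha PS-\mathcal E$ agents of the isolated $d$-cliques. Altogether,
$$|X|\ge r_0+\tfrac12g\alpha S-O(\xi S)-o(S).$$
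Choose $\delta$ small, independently of $D$, and then $d$ large. The right side exceeds the budget.

*The decision procedure.* Suppose an algorithm as in Theorem 3(b) exists. Build the network, sample the constants, run the algorithm, and accept if $\bar f(X)\le2\delta|E|$. For satisfiable formulas, $\mathbb E\bar f(X)\le\tfrac54\delta|E|$, so we accept with probability at least $3/8$. For formulas with gap $g$, the acceptance probability tends to zero. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B. Proof of Theorem 4

Take $1/\eta$ to be an integer. For $K\ge1$ let
$$\mu(K)=\min_{C\subseteq V}\big\{|C|+e(V\setminus C)/K\big\},$$
where $e(\cdot)$ counts induced edges. On a bipartite graph this is a minimum cut problem. The function $\mu$ is nonincreasing, and $0\le\mu\le\nu$ by König's theorem.

Define
$$K_0=1,\qquad b_j=\min\{b_0,\ \eta/(4K_j)\},\qquad K_{j+1}=2/(b_j\eta^2).$$
Some $j<\eta^{-2}$ satisfies $\mu(K_j)-\mu(K_{j+1})\le\eta^2\nu$. Put $b=b_j$, let $C$ attain $\mu(K_j)$, and let $I=V\setminus C$. Then $|C|\le\nu$ and $e(I)\le K_j\nu$. Each $w\in I$ has at most $K_j$ neighbors in $I$, since otherwise moving it to $C$ would lower the objective.

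We build a schedule for $C$ that is supported on $I$. First raise each $y_w$, $w\in I$, to $\min\{b,\eta/n\}$. Then, while some $w\in I$ has
$$y_w<b\qquad\text{and}\qquad y_w\sum_{v\in n(w)\cap C}\pi_v\le1+2\eta,$$
replace $y_w$ by $\min\{b,(1+\eta)y_w\}$. The number of steps is polynomial. Condition (S1) holds because $(1+\eta)(1+2\eta)\le1+4\eta$. The left side of (S2) is at most $2b(LbK_j+K_j)\le\eta$.

At termination, let $C'$ be the unfinished agents of $C\cap S_0$, and let $I'=\{w\in I\cap S_1:y_w<b\}$. Counting in two ways gives
$$(1+2\eta)|I'|\le\sum_{w\in I'}y_w\sum_{v\in n(w)\cap C'}\pi_v\le\sum_{v\in C'}\pi_vY_v\le|C'| .$$
Thus $|I'|\le(1-\eta)|C'|$. Also, each $v\in C'$ has fewer than $1/(b\eta)$ neighbors in $I\setminus I'$, since these have $y_w=b$.

Using $(C\setminus C')\cup I'$ in the definition of $\mu(K_{j+1})$ gives
$$\mu(K_{j+1})\le\mu(K_j)-\eta|C'|+\frac{|C'|}{b\eta K_{j+1}}=\mu(K_j)-\frac\eta2|C'| .$$
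So $|C'|\le2\eta\nu$, and the same bound holds on the other side.

Control the set from Lemma 1 together with all unfinished agents of $C$. There are no candidates in $C$, so all of $C$ ends at 0. Hence $\bar f(X)\le e(I)\le K_j\nu$ and $\mathbb E|X|\le(\alpha+19\eta)\nu$. The numbers $K_j$ and $1/b_j$ are bounded in terms of $F$ and $\eta$, which proves the first claim.

If $\mathcal G$ is $d$-regular, run the same schedule with $C=S_0$, $I=S_1$ and $b=b_0$. Now (S2) is trivial. Counting the edges at $C'$ gives
$$d|C'|\le d|I'|+\frac{|C'|}{b\eta}\le d(1-\eta)|C'|+\frac{|C'|}{b\eta}.$$
For $d>1/(b\eta^2)$ this forces $C'=\emptyset$. All of $S_0$ then ends at 0, and $|S_0|=\nu$.

Finally, let $\beta=1$, $\mathcal G=K_{d,d}$ and $X\subseteq S_0$. Since every $\theta_i\le d$, induction shows that no agent of $S_0$ ever plays 1 and no agent of $S_1$ ever plays 0. So $\bar f(X)=0$ requires all of $S_0$ to end at 0. The argument of Lemma 3 gives, for every $j<d$,
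$$|X|\ge|\{i\in S_0:\theta_i>j\}|-\theta_{(j+1)},$$
where the order statistics are now taken in $S_1$. The same Poisson limit yields $\mathbb E|X|\ge(\alpha-o(1))d$. ∎

### C. Proof of Proposition 1

The hypothesis gives $L\ge1$ and $T(k)\le\min\{1,L/k\}$. Let $k_0=\lceil L\rceil$.

For $k\le k_0$, the term in (2) is at most $(\Gamma_{k_0+1}-L)^+/L$, which has mean $O(L^{-1/2})$. For $k>k_0$, it is at most $L(\Gamma_{k+1}-k)^+/k^2$. Doob's inequality gives $\mathbb E\max_{k\le h}|\Gamma_{k+1}-k|=O(\sqrt h)$. So the block $2^jk_0<k\le2^{j+1}k_0$ contributes $O(2^{-3j/2}L^{-1/2})$. Summing over $j$ proves the upper bound.

For the uniform law on $[0,\gamma]$ we have $L=1/\gamma$ and $T(\lfloor L\rfloor)=1$. By the central limit theorem,
$$\alpha\ge\mathbb E\big(1-L/\Gamma_{\lfloor L\rfloor+1}\big)^+=\Omega(L^{-1/2}).\qquad∎$$

## References

[1] S. Das and C. Eksin, "Average submodularity of maximizing anticoordination in network games," arXiv:2207.00379, 2022.

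[2] C. Eksin and K. Paarporn, "Control of learning in anticoordination network games," *IEEE Trans. Control Netw. Syst.*, 2020; arXiv:1812.03366.

[3] Y. Bramoullé, "Anti-coordination and social interactions," *Games Econ. Behav.*, 2007.

[4] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[5] E. Mossel and S. Roch, "Submodularity of influence in social networks: From local to global," *SIAM J. Comput.*, 2010.

[6] N. Chen, "On the approximability of influence in social networks," *SIAM J. Discrete Math.*, 2009.

[7] G. Schoenebeck and B. Tao, "Beyond worst-case (in)approximability of nonsubmodular influence maximization," arXiv:1710.02827.

[8] G. Como, S. Durand, and F. Fagnani, "Optimal targeting in super-modular games," *IEEE Trans. Autom. Control*, 2022.

[9] E. Ackerman, O. Ben-Zwi, and G. Wolfovitz, "Combinatorial model and bounds for target set selection," *Theoret. Comput. Sci.*, 2010.

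[10] M. Zaker, "On dynamic monopolies of graphs with general thresholds," *Discrete Math.*, 2012.

[11] U. Feige, M. Krivelevich, and D. Reichman, "Contagious sets in random graphs," arXiv:1602.01751.

[12] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, 2014.

[13] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, 1978.

[14] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[15] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," *NeurIPS*, 2017.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[18] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.
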